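# Tight Bounds for Fixed Budget Best Arm Identification in Nested and Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner samples $K$ arms with rewards in $[0,1]$ for $T$ rounds, and must then name the best arm of every group in a given family. For a single group, Carpentier and Locatelli showed, by flipping one arm at a time, that not knowing the complexity $H$ costs a factor $\log K$ in the error exponent. We study how far this argument reaches. If the groups are nested, or are windows of consecutive arms, the optimal probability of error for large $T$ is
$$\exp\Big(-\frac{T}{\log(\ell)H}\Big),$$
up to universal constants in the exponent, where $\ell$ is the size of the largest copy of their construction that the family contains. For the matches of a knockout bracket, the price is therefore $\log\log K$. For general groups, the argument can miss almost all of the price. For every $\varepsilon>0$ we build families whose price is at least $(\log K)^{1-\varepsilon}$, although flipping single arms proves no more than $O(1/\varepsilon)$, whatever the base problem.

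**Keywords:** Bandit Theory, Best Arm Identification, Fixed Budget Setting, Adaptation, Lower Bounds.

## 1. Introduction

This paper concerns fixed budget best arm identification when several overlapping questions are asked about the same $K$ arms. One may want the best product in every category and subcategory of a catalogue, or the best dose in each of several ranges. The learner has $T$ samples in total, and it fails if any answer is wrong. As usual, the complexity $H$ is the sum of the inverse squared gaps.

The case of one group is well understood. An error of order $\exp(-T/H)$ is attainable when $H$ is known. Carpentier and Locatelli (2016) proved that otherwise the best guarantee is $\exp(-T/(\log(K)H))$. Their proof raises one arm above all the others. This opens all the small gaps at once, so the problem becomes much easier and the learner is held to a much smaller error.

Additional questions interfere with this mechanism, because a raised arm only opens gaps in the groups that contain it. It is then unclear what the price of adaptation is, and whether flipping arms still finds it. We give two results.

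- For nested groups, for windows, and for a larger class containing both, the price is of order $\log\ell$, where $\ell$ is a combinatorial parameter that we call the ladder length. The flipping argument is tight for every such family. A balanced binary hierarchy has price $\log\log K$, although its largest group contains all $K$ arms.
- For arbitrary groups, flipping single arms never proves more than order $\ell$. We construct families with bounded $\ell$ and price at least $(\log K)^{1-\varepsilon}$. Their lower bound comes from flipping blocks of arms.

Section 2 gives the setting and Section 3 reviews earlier work. The results are stated in Section 4 and proved in Section 5. Section 6 computes $\ell$ in examples.

## 2. Setting

**Learning setting.** A bandit problem consists of $K$ distributions on $[0,1]$, with means $\mu=(\mu_1,\dots,\mu_K)$. The learner draws at most $T$ samples and chooses each arm in view of the earlier rewards. It knows a family $\mathcal G$ of subsets of $\{1,\dots,K\}$, called *groups*. Every group has at least two arms, and every arm belongs to some group.

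**Objective.** We assume that every group has a unique best arm. The *answer* of $\mu$ is the list of these arms, indexed by $\mathcal G$. We write $\mathrm{err}_T$ for the probability that the learner returns another list.

**Problem dependent complexity.** For $x\in\mathbb R^K$, let
$$\Delta_k(x)=\min_{G\in\mathcal G:\,k\in G}\Big|x_k-\max_{j\in G\setminus\{k\}}x_j\Big|,\qquad H(x)=\sum_{k=1}^K\frac1{\Delta_k(x)^2}.$$
Thus $H(x)$ is finite exactly when $x$ has a unique maximizer in each group. For one group, $H$ is within a factor 2 of the usual complexity. If $z$ maximizes $x$ on a group $G$ and $i\in G\setminus\{z\}$, then
$$\max\big(\Delta_i(x),\Delta_z(x)\big)\le x_z-x_i.\tag{1}$$

The *price of adaptation* $\pi(\mathcal G)$ is the infimum of the $\rho>0$ for which some strategy satisfies
$$\limsup_{T\to\infty}\frac1T\log \mathrm{err}_T\le-\frac1{\rho H(\mu)}\quad\text{on every problem.}$$

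## 3. Literature review

**Fixed confidence setting.** Overlapping groups were introduced by Scarlett, Bogunovic and Cevher (2019). They gave nearly matching upper and lower bounds on the sample complexity in terms of inverse squared gaps. Balagopalan et al. (2026) convert general fixed confidence strategies into fixed budget ones, losing a factor of order $\log T$ in the exponent.

**Fixed budget setting.** We know of no sharp result for nested or overlapping groups. The closest results are the following.

- *Upper bounds.* The price is $O(\log K)$ for one group (Audibert, Bubeck and Munos, 2010) and for disjoint groups (Bubeck, Wang and Viswanathan, 2013). Comparing every arm with a known threshold has constant price (Locatelli, Gutzeit and Carpentier, 2016). For one group, Komiyama, Tsuchiya and Honda (2022) bound the optimal exponent by the value of a static allocation game. Komiyama, Jang and Honda (2025) attain that value up to a constant.
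- *Lower bounds.* The price is $\Omega(\log K)$ for one group (Carpentier and Locatelli, 2016). Relative to the best static allocation, this was extended to Gaussian arms by Degenne (2023) and to one-parameter exponential families by Goldberger (2026). Degenne states the flipping bound for general identification tasks, as a corollary of a bound that allows arbitrary alternatives. He observes that changing only one arm loses a factor 2 for two Gaussian arms.

Our lower bounds use the change of measure of these papers, with geometrically spaced means as in Goldberger (2026). Our upper bound follows Komiyama et al. in first solving a static problem, and part of our allocation is the inverse squared gap rule of Locatelli et al. The new ingredients are the combinatorial quantities of Section 4, the allocation built from them, and the example of Theorem 2.

## 4. Main results

We first give the results in a simple form, and then the general statement from which they follow.

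### 4.1 First formulation of the results

A *ladder* in a group $S$ is a sequence of distinct arms $v_1,\dots,v_n\in S$ with the following property:

> every group $G\subseteq S$ that contains $v_i$ and $v_j$, with $i<j$, also contains $v_{j+1},\dots,v_n$.

Raising an arm of a ladder therefore overrides every comparison inside $S$ between earlier arms. This is the property of a single group that the flipping argument uses. Let $\ell=\ell(\mathcal G)\ge2$ be the greatest length of a ladder.

We call $\mathcal G$ *linear* if the arms of each group $S$ can be ordered so that every group contained in $S$ consists of consecutive arms. Examples are families of windows of $\{1,\dots,K\}$, families of paths in a tree, and *nested* families, in which any two groups are disjoint or comparable.

**Theorem 1.** *Let $\mathcal G$ be linear. There are $\ell$ Bernoulli problems such that, for every $T$ and every strategy, at least one of them has*
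$$\mathrm{err}_T\ge\frac14\exp\Big(-\frac{176\,T}{\log(\ell)H(\mu)}\Big).$$
*Conversely, a strategy that knows nothing about $H$ satisfies, on every problem,*
$$\mathrm{err}_T\le (eT)^{K/8}\exp\Big(-\frac{T-K}{57600\log(\ell)H(\mu)}\Big).$$
*In particular $\pi(\mathcal G)=\Theta(\log\ell)$, with universal constants.*

The theorem gives the following prices (see Section 6).

| Groups | $\ell$ | Order of the price |
|---|---|---|
| One group, or all prefixes | $K$ | $\log K$ |
| All windows of length $w$ | $w$ | $\log w$ |
| All matches of a balanced knockout bracket | $1+\log_2K$ | $\log\log K$ |
| All windows | $3$ | $1$ |

Adding groups never makes the task easier. It increases $H$, and it can bring the attainable exponent closer to $1/H$.

The upper bound is a large budget statement. Its prefactor is absorbed once $T$ exceeds a constant times $HK\log(\ell)\log T$. For large $K$, this follows from the conditions under which Carpentier and Locatelli state their $\log K$ bound, namely $T\gtrsim a^2\log(TK)$ with $a\ge\max(H,11K^2)$.

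Without linearity the picture is very different.

**Theorem 2.** *For every integer $n\ge2$ and arbitrarily large $K$, there is a family with $\ell\le2n+4$ and a finite list of Bernoulli problems such that, for every $T$ and every strategy, at least one of them has*
$$\mathrm{err}_T\ge\frac14\exp\Big(-\frac{792\,n\,T}{(\log K)^{1-1/n}H(\mu)}\Big).$$

### 4.2 Technical and stronger formulation

A *flipping scheme* is a list $\mu^0,\mu^1,\dots,\mu^N\in\mathbb R^K$ of vectors of finite complexity with two properties. No $\mu^i$ with $i\ge1$ has the same answer as $\mu^0$, and the sets $B_i=\{k:\mu^i_k\ne\mu^0_k\}$ are pairwise disjoint. Its *value* is
$$h=\sum_{i=1}^N\frac1{D_i^2H(\mu^i)},\qquad D_i=\|\mu^i-\mu^0\|_\infty.$$
Let $h^*$ be the supremum of $h$ over the schemes in which each $B_i$ is a single arm. Up to a constant, this is the quantity $h^*$ of Carpentier and Locatelli, optimized over the base problem and over the size and direction of each flip.

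A *screen* is a triple $(S,A,R)$, where $S$ is a group and $A,R$ are disjoint subsets of $S$ with $R\neq\emptyset$, such that

> every group $G\subseteq S$ that contains two arms of $A$ meets $R$.

Raising the arms of $R$ thus overrides all comparisons inside $S$ between arms of $A$. With $\min\emptyset=\infty$, set
$$\tau(s)=\min\big\{|R|:(S,A,R)\text{ is a screen and }|A|+|R|\ge s\big\},\qquad \Lambda=\sum_{j\ge0}\frac1{\tau(2^j)}.$$
The function $\tau$ is non-decreasing and equals 1 on $(0,1]$. Hence $1\le\Lambda\le1+\log_2K$.

**Theorem 3.** *The following hold for every family $\mathcal G$.*

*(i) A flipping scheme of value $h$ gives $N+1$ Bernoulli problems such that, for every $T$ and every strategy, at least one of them has*
$$\mathrm{err}_T\ge\frac14\exp\Big(-\frac{11\,T}{hH(\mu)}\Big).$$

*(ii) We have $\frac1{16}\log\ell\le h^*\le\ell+2$.*

*(iii) There is a strategy that satisfies, on every problem,*
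$$\mathrm{err}_T\le(eT)^{K/8}\exp\Big(-\frac{T-K}{5760\,\Lambda H(\mu)}\Big).$$
*If the learner knows a bound $a\ge H(\mu)$, the denominator can be replaced by $2304\,a$.*

The last assertion shows that the losses in Theorems 1 and 2 are caused by not knowing $H$. By (ii), the families of Theorem 2 have $h^*\le2n+6$, so no choice of single arm flips reveals their price.

## 5. Proof of the theorems

### 5.1 Proof of Theorem 3

**Step 1: A change of measure.** Apply one increasing affine map to all coordinates of the scheme, so that they lie in $[1/4,3/4]$. This preserves the answers and the products $D_i^2H(\mu^i)$. Let $\mathbb P_i$ be the law of the experiment when the arms are Bernoulli with means $\mu^i$. On this range $\mathrm{kl}(p,q)\le\frac{16}3(p-q)^2$.

Let $E$ be the event that the learner returns the answer of $\mu^0$. If $\mathbb P_0(E)<1/2$, then $\mu^0$ satisfies the claim. Otherwise let $t_i$ be the expected number of samples from $B_i$ under $\mathbb P_0$. Since $\sum_it_i\le T$, some $i\geq1$ has $t_i\le T/(hD_i^2H(\mu^i))$. The chain rule and data processing for relative entropy (Kaufmann, Cappé and Garivier, 2016, Lemma 1) give
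$$\frac{16}3D_i^2t_i\ge\mathrm{kl}\big(\mathbb P_0(E),\mathbb P_i(E)\big)\ge\frac12\log\frac1{\mathbb P_i(E)}-\log2.$$
The event $E$ is an error under $\mathbb P_i$, and $32/3\le11$. This proves (i).

**Step 2: Flipping a ladder.** Let $v_1,\dots,v_\ell$ be a ladder in $S$, and let $M=2^\ell\sqrt{2K}$. Define $\mu^0$ as follows.

- Arm $v_j$ has value $-2^j$.
- The arms outside $S$ have distinct values in $\{2M,3M,\dots\}$.
- The remaining arms of $S$ have distinct values in $\{-2M,-3M,\dots\}$.

For $2\le i\le\ell$, obtain $\mu^i$ by moving $v_i$ to $2^i$. This changes the best arm of $S$, and $D_i=2^{i+1}$.

The gap of an arm is at least its distance to the nearest other arm. Under $\mu^i$, the gaps are therefore at least $M$ outside the ladder, at least $2^i$ for $v_i$, and at least $2^{j-1}$ for $v_j$ with $j>i$.

Now let $j<i$, and let $G$ be a group containing $v_j$. If $G$ contains $v_i$ or an arm outside $S$, its maximum is at least $2^i$. If not, the ladder property shows that $G$ contains no other arm among $v_1,\dots,v_{i-1}$, so all its other arms have values at most $-2^{i+1}$. It follows that $\Delta_{v_j}(\mu^i)\ge2^i$. Hence
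$$H(\mu^i)\le i4^{-i}+\tfrac434^{-i}+KM^{-2}\le(i+2)4^{-i},$$
and
$$h^*\ge\sum_{i=2}^\ell\frac1{4(i+2)}\ge\sum_{i=2}^\ell\frac1{16(i-1)}\ge\frac{\log\ell}{16}.$$

**Step 3: From single flips back to a ladder.** Take a scheme of value $h$ with single arm flips. Index it by arms, so that $\mu^k$ moves arm $k$ by $D_k$. The answer changes only if $k$ crosses the maximum of the other arms of some group. Therefore
$$\Delta_k(\mu^0)<D_k\quad\text{and}\quad\Delta_k(\mu^k)<D_k.\tag{2}$$

Start with the set of flipped arms. Repeatedly select a remaining arm $k$ with the smallest $H(\mu^k)$, and delete every remaining $i$ with $\Delta_i(\mu^k)\le D_i$. By (2), this deletes $k$ itself. The arms deleted at this stage contribute to $h$ at most
$$\sum_i\frac1{\Delta_i(\mu^k)^2H(\mu^k)}\le1.$$
So the number $N'$ of selected arms is at least $h$. Call them $u_1,\dots,u_{N'}$, in reverse order of selection. By construction,
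$$\Delta_{u_i}(\mu^{u_m})>D_{u_i}\qquad\text{whenever }i<m.\tag{3}$$

Let $S$ be a group attaining $\Delta_{u_1}(\mu^0)$. Let $z$ maximize $\mu^0$ on $S\setminus\{u_1\}$, and put $\theta=\max_S\mu^0$. Take $m\ge2$ with $u_m\ne z$. By (2) and (3), flipping $u_m$ moves the maximum over $S\setminus\{u_1\}$ further from $\mu^0_{u_1}$. As $z$ has not moved, this maximum can only have increased. So $u_m$ belongs to $S$ and has been raised above $\theta$, which gives
$$\theta-\mu^0_{u_m}<D_{u_m}.\tag{4}$$

These arms $u_m$, of which there are at least $N'-2$, form a ladder in $S$. Indeed, suppose that a group $G\subseteq S$ contains two of them. One of the two, say $u_i$, is not best in $G$ under $\mu^0$. By (4), it trails the best arm of $G$ by less than $D_{u_i}$. If a later arm $u_m$ were outside $G$, this would remain true under $\mu^{u_m}$, contradicting (3). Thus $h\le N'\le\ell+2$, and (ii) is proved.

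**Step 4: Misestimated arms form a screen.** Let $x\in[0,1]^K$, which will be a vector of empirical means. All ties below are broken in a fixed order. For each arm $k$, let $S_k$ be a group attaining $\Delta_k(x)$. For a group $S$, an arm $i\in S$ and $y>0$, define
$$\theta=\max_Sx,\qquad d_i(y)=\max(\theta-x_i,\,y),\qquad q_i(y)=\frac{y^2}{d_i(y)^2},\qquad m(y)=\sum_{i\in S}q_i(y).$$
Each $q_i$ is non-decreasing and at most 1, and $m\ge1$. The function $m(y)/y^2=\sum_i d_i(y)^{-2}$ decreases continuously from $\infty$ to $0$. For $a>0$, let $y_a$ be the point where it equals $18a$.

**Lemma 4.** *Let $a\ge H(\mu)$, let $k$ satisfy $\Delta_k(\mu)>3\Delta_k(x)$, and take $S=S_k$. Then*
$$R=\{i\in S:|\mu_i-x_i|>d_i(y_a)\}$$
*is non-empty, and $|R|\ge\tau(m(y_a)/2)$.*

*Proof.* Write $y,d_i,q_i,m$ for the values at $y_a$. Every $i\in S\setminus R$ satisfies $\theta-2d_i\le\mu_i\le\theta+y$. Hence
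$$\mu_z-\mu_i\le3d_i\qquad\text{for all }i,z\in S\setminus R.\tag{5}$$

Let $F=\{i\in S:\Delta_i(\mu)\le3d_i\}$ and $A=S\setminus(F\cup R)$. Then $\sum_{i\in F}q_i\le9y^2H(\mu)\le m/2$. Since $q_i\le1$, we obtain $|A|+|R|\ge m/2$.

Suppose that a group $G\subseteq S$ contains two arms of $A$. Let $z$ be its best arm under $\mu$, and pick $i\in A\cap G$ other than $z$. By (1), $\mu_z-\mu_i\ge\Delta_i(\mu)>3d_i$, so (5) forces $z\in R$. Thus $(S,A,R)$ is a screen provided that $R\ne\emptyset$.

Suppose that $R=\emptyset$. Taking $G=S$ above gives $|A|\le1$, so $m\le2$ and
$$9y^2=\frac m{2a}\le\frac1{H(\mu)}<\Delta_k(\mu)^2.$$
Let $k'$ maximize $x$ on $S\setminus\{k\}$. By the choice of $S$, both $d_k$ and $d_{k'}$ are at most $\max(\Delta_k(x),y)<\Delta_k(\mu)/3$. But (1) and (5) give $\Delta_k(\mu)\le3d_{k'}$ if $k$ is best in $S$ under $\mu$, and $\Delta_k(\mu)\le3d_k$ otherwise. This is a contradiction. ∎

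**Step 5: An allocation that detects wrong answers.** For each group $S$ we define weights $u^S$, equal to zero outside $S$.

If a bound $a$ is known, set $u_i^S=q_i(y_a)/m(y_a)$ and $W=2$. The total mass of $u^S$ is 1.

If no bound is known, set $W=5\Lambda$ and
$$u_i^S=\sum_{j\ge0}\frac{\sup\{q_i(y):m(y)<2^{j+1}\}}{2^j\,\tau(2^{j-1})},$$
with $\sup\emptyset=0$. By monotonicity of the $q_i$, the numerators for a given $j$ sum over $i$ to at most $2^{j+1}$. The total mass of $u^S$ is therefore at most $2(1+\Lambda)\le4\Lambda$. In this case we put $a=H(\mu)$ in the analysis only.

In both cases Lemma 4 yields
$$\sum_iu_i^{S_k}(\mu_i-x_i)^2\ge\frac{y_a^2}{m(y_a)}=\frac1{18a}\qquad\text{whenever }\Delta_k(\mu)>3\Delta_k(x).\tag{6}$$
In the first case, one arm of $R$ suffices. In the second, take $j$ with $2^j\le m(y_a)<2^{j+1}$. There are at least $\tau(2^{j-1})$ arms in $R$, and each contributes at least $y_a^2/(2^j\tau(2^{j-1}))$.

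Let $p_k=\Delta_k(x)^{-2}/H(x)$. If $H(x)=\infty$, let $p$ instead be a point mass at an arm with zero gap. Define
$$w(x)=\frac1W\Big(p+\sum_kp_ku^{S_k}\Big),$$
which has total mass at most 1. We claim that, whenever the answer read from $x$ is wrong,
$$\sum_iw_i(x)(\mu_i-x_i)^2\ge\frac1{72Wa}.\tag{7}$$

Suppose first that $H(x)\le18a$. Some group has best arm $z$ under $x$ and best arm $i\ne z$ under $\mu$. By (1), some $k\in\{i,z\}$ has $|\mu_k-x_k|\ge(x_z-x_i)/2\ge\Delta_k(x)/2$. Then $p_k(\mu_k-x_k)^2\ge1/(4H(x))\ge1/(72a)$.

Suppose now that $H(x)>18a$. The arms with $\Delta_k(\mu)\le3\Delta_k(x)$ have $p$-mass at most $9H(\mu)/H(x)<1/2$. Applying (6) to the other arms gives a total of at least $1/(36Wa)$. This proves (7).

**Step 6: The strategy.** We may assume $T>K$. The strategy tracks cumulated weights, in the manner of Garivier and Kaufmann (2016), and ends with a vote. It samples each arm once and sets counters $c_k=0$. In each round $s=1,\dots,T-K$, it does the following.

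1. Compute the empirical means $x^s$ and record their answer.
2. Add $w_k(x^s)$ to each counter $c_k$.
3. Sample once each arm for which $\lfloor c_k\rfloor$ has increased.

It returns the answer recorded most often. Arm $k$ is sampled $1+\lfloor c_k\rfloor$ times, so the budget is respected.

Let $\hat\mu_{k,t}$ be the mean of the first $t$ rewards of arm $k$, and let $V=\sum_k\sum_{t\le T}(\hat\mu_{k,t}-\mu_k)^2$. During the rounds that begin with exactly $t$ samples of arm $k$, its counter grows by less than 2 in total. If the output is wrong, at least half of the recorded answers are wrong, and (7) gives
$$\frac{T-K}{144Wa}\le\sum_s\sum_kw_k(x^s)(x^s_k-\mu_k)^2\le2V.\tag{8}$$

**Step 7: Concentration and conclusion.** Let $C$ be the $T\times T$ matrix that maps a sequence to its running averages. Then $V=\sum_k\|C\xi_k\|^2$, where $\xi_k$ lists the centred rewards of arm $k$. Hardy's inequality states that $\|Cv\|\le2\|v\|$ for all $v$, so the singular values of $C$ satisfy $\sigma_i^2\le4$. Also $\sum_i\sigma_i^2=\sum_{t\le T}1/t\le\log(eT)$.

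We linearize with an independent standard Gaussian vector $g$, as in Hsu, Kakade and Zhang (2012). By Hoeffding's lemma,
$$\mathbb E e^{\|C\xi_k\|^2/4}=\mathbb Ee^{\langle C^\top g,\,\xi_k\rangle/\sqrt2}\le\mathbb Ee^{\|C^\top g\|^2/16}=\prod_i\Big(1-\frac{\sigma_i^2}8\Big)^{-1/2}\le(eT)^{1/8}.$$
The last step uses $(1-u)^{-1/2}\le e^u$ on $[0,1/2]$. The arms are independent, so (8) and Markov's inequality give
$$\mathrm{err}_T\le(eT)^{K/8}\exp\Big(-\frac{T-K}{1152\,Wa}\Big).$$
The two values of $W$ give (iii). ∎

### 5.2 Proof of Theorem 1

The lower bound follows from Theorem 3(i) and the scheme of Step 2. For the upper bound, it suffices to show that $\Lambda\le10\log\ell$.

Let $(S,A,R)$ be a screen, and order $S$ as in the definition of linearity. Removing $R$ leaves at most $|R|+1$ runs of consecutive arms. Let $a_1,\dots,a_m$ be the arms of $A$ in one run, in order. A group $G\subseteq S$ that contains two of them meets $R$, so it extends beyond the run. It therefore meets $\{a_1,\dots,a_m\}$ in a prefix or a suffix. There are two cases.

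- Some such $G$ contains more than $m/2$ of these arms, but not all. By symmetry, suppose that it contains exactly $a_1,\dots,a_i$. No group inside $G$ contains $a_m$, so only prefixes occur inside $G$. Then $a_i,\dots,a_1$ is a ladder in $G$.
- Every such $G$ contains all these arms or at most $m/2$ of them. The proper suffixes that occur then avoid $a_1,\dots,a_{\lceil m/2\rceil}$. So $a_{\lceil m/2\rceil},\dots,a_1$ is a ladder in $S$.

In both cases $m\le2\ell$. Hence $|A|+|R|\le2\ell(|R|+1)+|R|\le5\ell|R|$, and $\tau(s)\ge\max(1,s/(5\ell))$. Since $\ell\ge2$,
$$\Lambda\le\sum_{j\ge0}\min\big(1,5\ell\,2^{-j}\big)\le\log_2(5\ell)+3\le10\log\ell.\qquad∎$$

### 5.3 Proof of Theorem 2

We arrange the arms in layers, each divided into blocks. A group will meet every block above its lowest layer, so blocks can play the part that single arms play in a ladder. Groups that start higher will need fewer arms from each block, and this slack rules out long ladders.

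**Step 1: The family.** Fix an integer $b\ge2$, and let $L=b^n$ and $r=nb\le L$. A *$b$-adic interval* is a set $\{ib^s,\dots,(i+1)b^s-1\}$ with $0\le s\le n$.

For $1\le j'<L$, split $\{0,\dots,j'-1\}$ into its maximal $b$-adic intervals, which we call the *pieces* of $j'$. Their number is the sum of the base $b$ digits of $j'$, so it is at most $r$. For $0\le j<j'$, let $t(j,j')$ be the number of pieces of $j'$ that meet $\{j,\dots,j'-1\}$. Then $1\le t(j,j')\le r$, and $t$ is non-increasing in $j$. Moreover, $t(j_1,j')=t(j_2,j')$ only if $j_1$ and $j_2$ lie in the same piece of $j'$.

The arms consist of one *control* arm and of layers $j=0,\dots,L-1$. Layer $j$ has $r^22^j$ blocks of $r$ arms each. Write $\lambda(v)$ for the layer of an arm $v$, and $\lambda(G)$ for the lowest layer that meets a set $G$. A set $G$ is a group if

- it contains the control and at least one other arm, and
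- for every $j'>\lambda(G)$, it contains at least $t(\lambda(G),j')$ arms of each block of layer $j'$.

The set of all arms is a group. We have $K=1+r^3(2^L-1)\le L^32^L$, so $\log K\le2L$.

**Step 2: All ladders are short.** Take a ladder in a group $S$ and remove the control if it occurs. This leaves a ladder $v_1,\dots,v_N$.

Consider two of its arms $v,v'$ and a later arm $v''$. Put $j=\min(\lambda(v),\lambda(v'))$ and $j'=\lambda(v'')$. Let $G$ consist of the control, $v$, $v'$, and all arms of $S$ in layers above $j$ except $v''$. By the ladder property, $G$ is not a group.

Now $\lambda(S)\le j=\lambda(G)$, so in each block above layer $j$ the set $S$ has at least as many arms as $G$ is required to have. The requirement can therefore fail only in the block of $v''$, and only if
$$j<j'\quad\text{and}\quad t(\lambda(S),j')=t(j,j').\tag{9}$$

For $s\le N/2$, let $j_s=\min(\lambda(v_{2s-1}),\lambda(v_{2s}))$, and let $I_s$ be the smallest $b$-adic interval containing $\lambda(S)$ and $j_s$. By (9), $I_s$ lies in a piece of $j_{s+1}$, so it does not contain $j_{s+1}$. The $b$-adic intervals containing $\lambda(S)$ form a chain of $n+1$ sets, and we have just shown that $I_s\subsetneq I_{s+1}$. Hence $\lfloor N/2\rfloor\le n+1$. Counting the control, $\ell\le2n+4$.

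**Step 3: Flipping blocks.** In $\mu^0$, the control has value 0 and the arms of layer $j$ have value $-2^j$. The control is then best in every group.

For a block $B$ of layer $j$, obtain $\mu^B$ by moving its arms to the values $2^j(1+s/r)$, for $s=1,\dots,r$. Every group contains the control, so best arms remain unique. The best arm overall has changed, and $\|\mu^B-\mu^0\|_\infty\le3\cdot2^j$. The gaps under $\mu^B$ are as follows.

- An arm of $B$ has gap at least $2^j/r$.
- An arm in a layer below $j$ has gap at least $2^j$, because every group that contains it meets $B$.
- The control has gap at least $2^j$, because a group that avoids $B$ has no arm below layer $j$.
- Any other arm, in a layer $j'\ge j$, has gap at least $2^{j'}$, because all its groups contain the control.

Consequently
$$H(\mu^B)\le4^{-j}\Big(r^3+1+\sum_{j'\le j}r^32^{j'}\Big)+\sum_{j'>j}r^32^{-j'}\le4r^32^{-j}.$$
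The blocks are disjoint, so they define a flipping scheme. Its value satisfies
$$h\ge\sum_{j=0}^{L-1}\frac{r^22^j}{36\,r^32^j}=\frac{L^{1-1/n}}{36\,n}\ge\frac{(\log K)^{1-1/n}}{72\,n}.$$
Theorem 3(i) gives the stated bound, and $K\to\infty$ as $b\to\infty$. ∎

## 6. A parametrization by the branching

Let $\mathcal G$ be nested. The *children* of a group $G$ are its maximal proper subgroups in $\mathcal G$, together with the singletons of its arms that lie in none of these. If $c(G)$ is their number, then
$$\ell=1+\max_k\sum_{G\ni k}\big(c(G)-1\big).$$

For the lower bound, go through the groups containing $k$ from the largest to the smallest. In each, list one arm from every child that avoids $k$, and end the whole list with $k$. A group that contains two listed arms contains $k$, and hence contains all later listed arms. So the list is a ladder.

For the upper bound, take a ladder in $S$ that ends with $k$. The children that avoid $k$, taken over the groups $G$ with $k\in G\subseteq S$, partition $S\setminus\{k\}$. Each of them contains at most one arm of the ladder.

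A complete hierarchy with $c$ children per group thus has $\ell=1+(c-1)\log_cK$. For $K\ge4$, Theorem 1 gives
$$\pi(\mathcal G)=\Theta(\log c+\log\log K).$$
The case $c=2$ is the knockout bracket, and $c=K$ recovers the result of Carpentier and Locatelli. Balance matters: the prefixes also form a binary hierarchy, but they have $\ell=K$.

For windows of a fixed length $w$, no group contains another, so every ordering of a window is a ladder and $\ell=w$. For the family of all windows, with $K\ge3$, the sequence $1,3,2$ is a ladder. In any ladder, $v_3$ lies between $v_1$ and $v_2$. A fourth arm would have to lie both between $v_1$ and $v_3$ and between $v_3$ and $v_2$, which is impossible. So $\ell=3$.

## Conclusion

For nested groups and windows, flipping one arm at a time finds the true price of adaptation, which is the logarithm of the longest ladder. For general groups it does not: the price can reach $(\log K)^{1-\varepsilon}$ while every single arm construction gives a constant.

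We have not determined the price of every family. Our general bounds place it between the orders $\log\ell$ and $\Lambda$, and we do not know whether bounded $\ell$ forces a price $o(\log K)$. It also remains open whether the prefactor $(eT)^{K/8}$ in Theorem 1 can be made polynomial in $K$ and $T$.
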